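# A short proof of the metric characterizations of Levitin-Polyak well-posedness for systems of generalized quasi-variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Agarwal, Cho and Huang characterized the Levitin-Polyak well-posedness by perturbations of a system of generalized quasi-variational inclusion problems, and its generalized form, by the diameter and by the measure of noncompactness of the approximating solution sets. We derive both characterizations from one passage to the limit. Their completeness, semicontinuity, compact-valuedness and closed-graph assumptions are kept, but the parameter space may be any metric space and the constraint mappings need not be subcontinuous. We also show by an example that their separate theorem on Hadamard well-posedness fails as stated.

**MSC:** 49J40; 49K40; 90C31

**Keywords:** system of generalized quasi-variational inclusion problems; Levitin-Polyak well-posedness; measure of noncompactness; Hadamard well-posedness

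## 1 Introduction

A problem is well-posed when solving it approximately brings one close to an exact solution. Tykhonov [1] made this precise for minimization. Levitin and Polyak [2] admitted approximate solutions that slightly violate the constraints, which gives the Levitin-Polyak (for short, LP) well-posedness, and Zolezzi [3] allowed the problem itself to be perturbed. Criteria in terms of the diameter or the measure of noncompactness of sets of approximate solutions go back to Furi and Vignoli [4].

Wang and Huang [5] and Wang *et al.* [6] studied well-posedness for a single generalized quasi-variational inclusion problem. Li *et al.* [7] treated systems of such problems. Their main results are a diameter criterion for LP well-posedness [7, Theorem 3.1] and a noncompactness criterion for generalized LP well-posedness [7, Theorem 3.2]. The proof of the latter has four steps:

(a) the solution set is the intersection of the approximating solution sets;

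(b) each approximating solution set is closed;

(c) Kuratowski's intersection theorem [8] then gives Hausdorff convergence of these sets to a nonempty compact solution set;

(d) in the other direction, the solution set is shown to be compact, and the measure of noncompactness is bounded by a Hausdorff distance, which is shown to tend to zero.

The same four steps appear in the more recent work on split equilibrium problems by Dey *et al.* [9, Theorems 6 and 7], [10, Theorems 3.8 and 3.10]. In both [7] and [9], step (b) is the reason for assuming a finite-dimensional parameter space.

In this paper, we prove both theorems of [7] without any of the steps (a)-(d). We pass to the limit only once, along a sequence whose error tends to zero. The parameters then converge by definition, and the nearly feasible points converge by the triangle inequality. So finite dimensionality and subcontinuity, which [7] uses to extract these two limits at a fixed positive error, can be dropped. What remains is the elementary relation between total boundedness and Cauchy subsequences.

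The individual ingredients are not new. The passage to the limit is a shortened, vanishing-error form of the one in [7, Proposition 3.2]. The argument for the diameter is the usual one; see [7, 9]. The two halves of our proof of Theorem 3.2 adapt the textbook proof that sequential compactness implies total boundedness and the tail argument in the usual proof of Kuratowski's theorem. Our contribution is to show that these suffice.

Section 2 fixes the problem and the definitions. Section 3 proves the two characterizations. Section 4 gives the counterexample to the Hadamard well-posedness theorem of [7].

## 2 Preliminaries

Let $I$ be an arbitrary nonempty index set, $(P,d_0)$ a metric space and $p^*\in P$. For $i\in I$, let $K_i$ be a nonempty closed subset of a metric space $(X_i,d_i)$, and let $Y_i$, $Z_i$ be Hausdorff topological vector spaces. We give $Y=\prod_{i\in I}Y_i$ the product topology and, as in [7], give $K=\prod_{i\in I}K_i$ the distance
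$$d(x,u)=\sup_{i\in I}d_i(x_i,u_i).$$
The value $+\infty$ is harmless, since only small distances matter and one may use $\min\{d,1\}$. If every $X_i$ is complete, then so is $K$: a uniformly Cauchy sequence converges in each $K_i$, and hence uniformly.

The data are set-valued mappings
$$A_i:K\to2^{X_i},\qquad T_i:K\to2^{Y_i},\qquad G_i:P\times K\times Y\times K_i\to2^{Z_i}$$
and continuous mappings $e_i:K\to Z_i$. Write $T(x)=\prod_{i\in I}T_i(x)$. If $z\in X_i\setminus K_i$, we read $G_i(p,x,y,z)$ as the empty set.

The *system of generalized quasi-variational inclusion problems* (for short, SQVIP) asks for $x\in K$ such that, for some $y\in T(x)$ and every $i\in I$,
$$x_i\in A_i(x),\qquad 0\in G_i(p^*,x,y,z)\quad\text{for all }z\in A_i(x).$$
Its solution set is denoted by $S$.

For $p\in P$ and $\epsilon\ge0$, call $x\in K$ a *$(p,\epsilon)$-solution* if, for some $y\in T(x)$ and every $i\in I$,
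$$d_i\bigl(x_i,A_i(x)\bigr)\le\epsilon,\qquad 0\in G_i(p,x,y,z)+[0,\epsilon]e_i(x)\quad\text{for all }z\in A_i(x).\tag{1}$$

**Definition 2.1** [7] A sequence $\{x^n\}\subset K$ is an *LP approximating solution sequence* (for short, an *approximating sequence*) if each $x^n$ is a $(p^n,\epsilon_n)$-solution, where $p^n\to p^*$ and $\epsilon_n\to0$.

As in the proofs in [7], the error $\epsilon_n$ is common to all $i\in I$.

**Definition 2.2** [7] (SQVIP) is called

(1) *LP well-posed by perturbations* if $S$ consists of one point and every approximating sequence converges to it;

(2) *generalized LP well-posed by perturbations* if $S\neq\emptyset$ and every approximating sequence has a subsequence converging to a point of $S$.

**Definition 2.3** [11] A set-valued mapping $F$ between topological spaces is *upper semicontinuous* (u.s.c.) if $\{x:F(x)\subset V\}$ is open for every open set $V$. It is *lower semicontinuous* (l.s.c.) if $\{x:F(x)\cap V\ne\emptyset\}$ is open for every open set $V$. It is *closed* if its graph is closed.

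**Definition 2.4** [8] The *measure of noncompactness* $\mu(D)\in[0,+\infty]$ of $D\subset K$ is the infimum of those $r>0$ for which $D$ has a finite cover by sets of diameter less than $r$.

Besides Tychonoff's theorem, we use two textbook facts; see [11, Chapters 3 and 17].

(F1) A u.s.c. compact-valued mapping into a Hausdorff space is closed and maps compact sets to compact sets.

(F2) In a complete metric space, a sequence whose terms form a totally bounded set has a convergent subsequence.

## 3 The Levitin-Polyak well-posedness of (SQVIP)

For $\delta,\epsilon>0$, the approximating solution set of [7] is
$$\Omega(\delta,\epsilon)=\bigl\{x\in K: x\text{ is a }(p,\epsilon)\text{-solution for some }p\text{ with }d_0(p,p^*)\le\delta\bigr\}.$$
It contains $S$ and increases with $\delta$ and $\epsilon$. Put $\Omega_t=\Omega(t,t)$. Since
$$\Omega_{\min\{\delta,\epsilon\}}\subset\Omega(\delta,\epsilon)\subset\Omega_{\max\{\delta,\epsilon\}},$$
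it is enough to work with the sets $\Omega_t$. By the definitions, an approximating sequence lies eventually in each $\Omega_t$, and any choice of points $x^n\in\Omega_{1/n}$ is an approximating sequence.

**Proposition 3.1** *Suppose that, for every $i\in I$,*

(i) *$T_i$ is u.s.c. and compact-valued;*

(ii) *$A_i$ is l.s.c. and closed;*

(iii) *$G_i$ is closed.*

*If an approximating sequence $\{x^n\}$ converges to $x\in K$, then $x\in S$.*

*Proof* Let $p^n\to p^*$, $\epsilon_n\to0$ and $y^n\in T(x^n)$ be such that (1) holds for $x^n$. The set $C=\{x\}\cup\{x^n:n\in\mathbf N\}$ is compact, so $\prod_{i\in I}T_i(C)$ is compact by (F1) and Tychonoff's theorem. Hence a subnet of $\{y^n\}$ converges to some $y$. Each $T_i$ is closed by (F1), so $y\in T(x)$.

Fix $i\in I$. By (1), there are $a^n\in A_i(x^n)$ with $d_i(x_i^n,a^n)<\epsilon_n+1/n$. Then $a^n\to x_i$, and so $x_i\in A_i(x)$ because $A_i$ is closed.

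Let $z\in A_i(x)$. Lower semicontinuity gives $d_i(z,A_i(x^n))\to0$, so there are $z^n\in A_i(x^n)$ with $z^n\to z$. By (1), there are $\lambda_n\in[0,\epsilon_n]$ with
$$-\lambda_ne_i(x^n)\in G_i(p^n,x^n,y^n,z^n).$$
In particular $z^n\in K_i$, and so $z\in K_i$. The left side tends to $0$ because $e_i$ is continuous. Passing to the limit along the subnet and using (iii), we get $0\in G_i(p^*,x,y,z)$. Since $y$ was chosen before $i$ and $z$, this shows that $x\in S$. □

**Theorem 3.1** *Let every $X_i$ be complete and let* (i)-(iii) *hold. Then* (SQVIP) *is LP well-posed by perturbations if and only if*
$$\Omega(\delta,\epsilon)\ne\emptyset\ \text{ for all }\delta,\epsilon>0,\qquad\operatorname{diam}\Omega(\delta,\epsilon)\to0\ \text{ as }(\delta,\epsilon)\to(0,0).\tag{2}$$

*Proof* Let (SQVIP) be LP well-posed by perturbations. Then $\Omega_t\supset S\ne\emptyset$. If $\operatorname{diam}\Omega_t$ does not tend to $0$, monotonicity gives $r>0$ and $x^n,u^n\in\Omega_{1/n}$ with $d(x^n,u^n)>r$ for all $n$. This is impossible, as both sequences converge to the unique solution.

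Conversely, under (2), approximating sequences exist and each of them is Cauchy. By completeness and Proposition 3.1, each converges to a point of $S$. Since $\operatorname{diam}S\le\operatorname{diam}\Omega_t\to0$, the set $S$ has exactly one point. □

**Theorem 3.2** *Let every $X_i$ be complete and let* (i)-(iii) *hold. Then* (SQVIP) *is generalized LP well-posed by perturbations if and only if*
$$\Omega(\delta,\epsilon)\ne\emptyset\ \text{ for all }\delta,\epsilon>0,\qquad\mu\bigl(\Omega(\delta,\epsilon)\bigr)\to0\ \text{ as }(\delta,\epsilon)\to(0,0).\tag{3}$$

*Proof* Let (SQVIP) be generalized LP well-posed by perturbations. Then $\Omega_t\supset S\ne\emptyset$. If $\mu(\Omega_t)$ does not tend to $0$, monotonicity gives $r>0$ with $\mu(\Omega_t)>2r$ for all $t>0$. No $\Omega_t$ is then covered by finitely many balls of radius $r$, so we can choose successively
$$x^n\in\Omega_{1/n}\quad\text{with}\quad d(x^n,x^k)\ge r\ \text{ for all }k<n.$$
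This approximating sequence has no convergent subsequence, a contradiction.

Conversely, assume (3) and let $\{x^n\}$ be an approximating sequence. Given $r>0$, take $t$ with $\mu(\Omega_t)<r$. All but finitely many terms lie in $\Omega_t$, so finitely many sets of diameter less than $r$ cover the whole sequence. Thus its terms form a totally bounded set, and by (F2) it has a convergent subsequence. This subsequence is again approximating, so its limit lies in $S$ by Proposition 3.1. Finally, an approximating sequence exists because every $\Omega_{1/n}$ is nonempty, and hence $S\neq\emptyset$. □

**Remark 3.1** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [7]. Both results there also assume that each $K_i$ is convex and that each $A_i$ is $(s,s)$-subcontinuous, meaning that any sequence $a^n\in A_i(x^n)$ has a convergent subsequence whenever $\{x^n\}$ converges. The second also assumes that $P$ is finite-dimensional.

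**Remark 3.2** The notation of [7] can also be read as allowing a separate $y$ for each $i$. The results hold under this reading too: in the proof of Proposition 3.1, fix $i$ before choosing the subnet.

The next example shows that step (b) of the earlier proof can fail under our assumptions.

**Example 3.1** Let $I$ have one element, $P=\ell^2$, $p^*=0$, $X=Y=Z=\mathbb R$ and $K=[0,+\infty)$. Put
$$e(x)=1,\qquad A(x)=K,\qquad T(x)=\{0\},\qquad G(p,x,y,z)=\{x-f(p)\},$$
where $f(p)=\sum_{k\ge1}(1-1/k)p_k^2$. Since $f$ is continuous, (i)-(iii) hold. However, $P$ is infinite-dimensional and $A$ is not $(s,s)$-subcontinuous.

A point $x\in K$ is a $(p,\epsilon)$-solution exactly when $f(p)-\epsilon\le x\le f(p)$. The function $f$ maps the ball $\|p\|\le\delta$ onto $[0,\delta^2)$. Indeed, $f(p)<\|p\|^2$ for $p\ne0$, while the multiples of the $k$th unit vector in this ball give all values in $[0,(1-1/k)\delta^2]$. Hence
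$$\Omega(\delta,\epsilon)=[0,\delta^2),$$
which is never closed. Still, (2) and (3) hold, and the theorems show that the problem is well-posed in both senses.

## 4 The Hadamard well-posedness of (SQVIP)

The last section of [7] is independent of the results above. It concerns the problem without a parameter in finite-dimensional spaces. The admissible data $(A_i,T_i,G_i)$ are bounded mappings with compact convex values such that $A_i$ is continuous and $T_i$, $G_i$ are u.s.c.

The problem is called *Hadamard well-posed* there if $S\ne\emptyset$ and the following holds. Whenever the graphs of admissible data $(A_i^n,T_i^n,G_i^n)$ converge to those of $(A_i,T_i,G_i)$ in the sense of Painlevé-Kuratowski, and $x^n$ belongs to the solution set $S_n$ of the $n$th problem, some subsequence of $\{x^n\}$ converges to a point of $S$.

Theorem 4.3 of [7] asserts this property for all admissible data such that the convex sets $K_i$ are compact and $S\ne\emptyset$. We give no proof of that assertion, because it is false.

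**Example 4.1** Let $I$ have one element, $X=Y=Z=\mathbb R$ and $K=[0,1]$. Put
$$A(x)=[0,1],\qquad A^n(x)=\bigl[0,\min\{1,nx\}\bigr],$$
$$T^n(x)=T(x)=\{0\},\qquad G^n(x,y,z)=G(x,y,z)=[z-x,1].$$
These mappings are continuous and uniformly bounded, with nonempty compact convex values. The graph of $A^n$ lies between $[1/n,1]\times[0,1]$ and $[0,1]^2$, so it converges to the graph of $A$. The other two graphs are closed and do not depend on $n$.

We have $0\in G(x,y,z)$ exactly when $z\le x$, so $S=\{1\}$. But $A^n(0)=\{0\}$, so $0\in S_n$ for every $n$. The sequence $x^n=0$ shows that the problem is not Hadamard well-posed.

**Remark 4.1** The example also contradicts the inclusion $\limsup_nS_n\subset S$ of [7, Theorem 4.2]. Graph convergence lets one approximate $z\in A(x)$ by points of $A^n(u^n)$ for *some* sequence $u^n\to x$. The proof in [7] needs this for the *given* sequence of solutions $x^n$.
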